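# A Short Proof of the Privacy Watchdog Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—The privacy watchdog of Hsu, Asoodeh, and Calmon releases a sample if its log-lift is small and replaces it with a random symbol otherwise. Their main result bounds the log-lift of the output. We prove this bound by one chain of inequalities, with no reverse channel and no case distinction on the output. The proof does not need the original restriction on the replacement distribution. Changing one coefficient in the chain gives the best possible constant. Moreover, a previously excluded replacement distribution gives $2\varepsilon$-lift privacy even where the original bound is vacuous.**

## I. Introduction

Suppose that a curator holds a record $X$ that is correlated with a secret $S$. To decide whether a value $x$ is safe to publish, she computes the *lift*

$$l(s,x)\triangleq\frac{P_{S,X}(s,x)}{P_S(s)P_X(x)}=\frac{P_{X|S}(x|s)}{P_X(x)}.\tag{1}$$

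She publishes $x$ if the lift is close to one for every $s$, and publishes a random substitute otherwise. The decision to substitute depends on $X$, so it can itself reveal something about $S$. How much can the published value leak?

Hsu, Asoodeh, and Calmon introduced this procedure as the *privacy watchdog*, and answered the question with an explicit bound [1, Prop. 2]. Their paper labels no statement as a theorem. We take this guarantee as its main result, since it is the one that justifies the mechanism. We also reprove their comparison of lift with other leakage measures [1, Prop. 1]. The separate problem of estimating the lift from data [1, Sec. IV] is not treated here.

In this paper, we view the watchdog as an operation on probability vectors: it deletes the flagged entries and refills the missing mass with a fixed distribution. The distributions of the output with and without conditioning on $S=s$ can then be compared term by term, and this comparison is the entire proof.

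Lift privacy appears in the work of Calmon and Fawaz [2]. The closest work to ours is by Sadeghi, Ding, and Rakotoarivelo [3], who found the exact leakage of the watchdog in terms of $P_{S,X}$ (see also [4, Eq. (5)] and the extensions [5], [6]). Their result, together with an estimate from [1], gives the shortest earlier proof that we know. We keep that estimate, which uses normalization to turn an upper bound into a lower bound, a device also exploited in [7]. The fact that ratio bounds survive addition is the familiar post-processing argument of differential privacy [8]; see [9] for the related averaging of lifts over events. To our knowledge, the two refinements in Section IV have not appeared before.

Section II recalls lift privacy. Section III states the guarantee and compares its proofs, and Section IV gives the refinements. The proof of the guarantee is in Appendix B and depends on no other result.

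### A. Notation

Alphabets are finite, logarithms are natural, and $\varepsilon\ge0$. We assume that $P_S$ and $P_X$ have full support. Distributions are regarded as vectors, inequalities between vectors hold entrywise, and $\|\cdot\|_\alpha$ is the $\ell_\alpha$-norm. The *log-lift* is $i(s,x)\triangleq\log l(s,x)$, with $\log0=-\infty$. The bounds in Sections III and IV are proved for one value $s$ at a time, so they do not depend on $\mathcal S$ being finite.

## II. Lift as a Measure of Leakage

### A. Lift Privacy

We write the two-sided bound on the log-lift with its denominator cleared.

**Definition 1** (lift privacy [1], [2])**.** A random variable $Z$ is an *$\varepsilon$-lift private version* of $S$ if

$$e^{-\varepsilon}P_Z\le P_{Z|S=s}\le e^{\varepsilon}P_Z,\qquad\forall s\in\mathcal S.\tag{2}$$

By (1), this says that the log-lift of $(S,Z)$ lies in $[-\varepsilon,\varepsilon]$ wherever it is defined.

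### B. Consequences for Other Measures

For $\alpha\in(1,\infty)$, the Sibson and Arimoto mutual informations [10] are

$$I^{\mathsf S}_\alpha(S;X)\triangleq\inf_{Q_X}D_\alpha(P_{S,X}\|P_SQ_X),\qquad
I^{\mathsf A}_\alpha(S;X)\triangleq\frac{\alpha}{\alpha-1}\log\frac{\mathbb E\|P_{S|X}(\cdot|X)\|_\alpha}{\|P_S\|_\alpha},$$

where $D_\alpha(P\|Q)\triangleq\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$. Maximal leakage is $\lim_{\alpha\to\infty}I_\alpha^{\mathsf S}(S;X)$, and the probability of guessing $S$ from $X$ is $\mathsf{P_c}(S|X)\triangleq\mathbb E\|P_{S|X}(\cdot|X)\|_\infty$. For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $I_f(S;X)\triangleq\mathbb E_{P_SP_X}[f(l(S,X))]$.

**Proposition 1** (cf. [1, Prop. 1])**.** *If $X$ is an $\varepsilon$-lift private version of $S$, then*

1) *$I^{\mathsf S}_\alpha(S;X)$ and the maximal leakage are at most $\varepsilon$;*
2) *$I^{\mathsf A}_\alpha(S;X)\le\frac{\alpha}{\alpha-1}\varepsilon$ and $\mathsf{P_c}(S|X)\le e^\varepsilon\max_sP_S(s)$;*
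3) *$I_f(S;X)\le\max_{e^{-\varepsilon}\le t\le e^\varepsilon}f(t)$.*

*Proof.* See Appendix A. □

Part 1 is an instance of the standard inequality $D_\alpha\le D_\infty$ [11], and removes a factor $\alpha/(\alpha-1)$ from the bound in [1]. Parts 2 and 3 are proved as in [1].

## III. Privacy Guarantee of the Watchdog

### A. The Mechanism and Its Guarantee

**Definition 2** (watchdog mechanism [1])**.** Let

$$\mathcal X_\varepsilon\triangleq\{x\in\mathcal X:|i(s,x)|\le\varepsilon,\ \forall s\in\mathcal S\},\qquad p\triangleq P_X(\mathcal X_\varepsilon),\qquad q\triangleq1-p.$$

Symbols outside $\mathcal X_\varepsilon$ are called *flagged*. Given a distribution $R$ on $\mathcal X$, the output $Y$ satisfies the Markov condition $S-X-Y$ and

$$P_{Y|X}(y|x)=\begin{cases}1_{\{x=y\}},&x\in\mathcal X_\varepsilon,\\ R(y),&x\notin\mathcal X_\varepsilon.\end{cases}\tag{3}$$

The next statement is [1, Prop. 2], with the same constant but without the hypothesis that $R$ vanishes on $\mathcal X_\varepsilon$.

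**Proposition 2** (main result)**.** *For every distribution $R$, the output $Y$ is a $\gamma$-lift private version of $S$, where*

$$\gamma=\max\left\{\log\frac{1-e^\varepsilon p+e^\varepsilon}{q},\ -\log\frac{1-e^\varepsilon p}{q}\right\}.\tag{4}$$

*Proof.* See Appendix B. □

Formula (4) defines a finite number exactly when $e^\varepsilon p<1$. Outside this range the proposition, like its counterpart in [1], gives no bound. Proposition 3 below shows that this limitation is unavoidable.

### B. Comparison with Earlier Proofs

The proof in [1, App. C] works with posteriors. It inverts the mechanism to obtain a four-case formula for $P_{X|Y}$, substitutes this into $P_{S|Y}$, and applies Bayes' rule again to return to $P_{X|S}$. Its lower estimate [1, Eq. (33)] is valid for flagged outputs but can fail for the others (see Appendix C), so those need a separate check.

The route through [3] avoids the inversion. It extends the log-lift from symbols to sets, and shows that every flagged output has the log-lift of the set $\mathcal X\setminus\mathcal X_\varepsilon$. Unflagged outputs are treated separately. To reach (4), which is not derived in [3], one must then estimate the log-lift of that set as in [1].

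Both routes work out from the output which branch of (3) produced it, and this is why they need $R(\mathcal X_\varepsilon)=0$. Our proof omits that step. It bounds the contribution of each branch and adds the bounds, so it never evaluates a posterior or an output lift.

| Ingredient | [1] | Via [3] | Here |
|---|---|---|---|
| Reverse channel and posterior | yes | no | no |
| Log-lift of a set | no | yes | no |
| Case distinction on the output | yes | yes | no |
| Hypothesis $R(\mathcal X_\varepsilon)=0$ | yes | yes | no |
| Estimate $P_{X\mid S}(\mathcal X_\varepsilon\mid s)\le e^\varepsilon p$ | yes | yes | yes |

TABLE I: Ingredients of the three proofs of (4).

The route through [3] is already short, so the saving in length over it is modest. What we gain is one argument for all outputs, under one hypothesis fewer.

## IV. Refinements of the Guarantee

### A. The Optimal Constant

The proof of Proposition 2 bounds the conditional probability of being flagged by $1$. Using $1-e^{-\varepsilon}p$ instead reduces the first term of (4) to $\varepsilon$. No further improvement in terms of $\varepsilon$ and $p$ alone is possible.

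**Proposition 3.**

1) *If $e^\varepsilon p<1$, then for every $R$ the output $Y$ is a $\gamma^*$-lift private version of $S$, where*

$$\gamma^*\triangleq\max\left\{\varepsilon,\ -\log\frac{1-e^\varepsilon p}{q}\right\}\le\gamma.\tag{5}$$

2) *For every $\varepsilon>0$ and $p\in(0,1)$, there is a distribution $P_{S,X}$ with $P_X(\mathcal X_\varepsilon)=p$ such that, whenever $R(\mathcal X_\varepsilon)=0$, the largest absolute log-lift of $(S,Y)$ equals $\gamma^*$ if $e^\varepsilon p<1$ and is infinite otherwise.*

*Proof.* See Appendix C. □

For example, $\gamma^*=\varepsilon$ when $p\le1/(1+e^\varepsilon)$. Also, $\gamma^*\to0$ as $\varepsilon\to0$ with $p<1$ fixed, whereas $\gamma$ is always at least $\log2$.

### B. Replacement by Resampling

The bound (4) was infinite in almost all trials of the experiment in [3, Sec. II]. Allowing $R$ to put mass on $\mathcal X_\varepsilon$ offers a remedy: replace each flagged record with a fresh unflagged one, as in rejection sampling.

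**Proposition 4.** *If $p>0$ and $R=P_{X|X\in\mathcal X_\varepsilon}$, then $Y$ is a $2\varepsilon$-lift private version of $S$.*

*Proof.* See Appendix D. □

Unflagged records are still published unchanged. However, the recipient can no longer tell which records were replaced, so the utility $I(X;Y)$ may be smaller than under the mechanism of [1].

## References

[1] H. Hsu, S. Asoodeh, and F. P. Calmon, "Information-theoretic privacy watchdogs," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2019, pp. 552–556. Numbering refers to the version with appendices.

[2] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. 50th Allerton Conf.*, 2012, pp. 1401–1408.

[3] P. Sadeghi, N. Ding, and T. Rakotoarivelo, "On properties and optimization of information-theoretic privacy watchdog," in *Proc. IEEE Inf. Theory Workshop (ITW)*, 2020, arXiv:2010.09367.

[4] M. A. Zarrabian, N. Ding, P. Sadeghi, and T. Rakotoarivelo, "Enhancing utility in the watchdog privacy mechanism," in *Proc. IEEE ICASSP*, 2022, arXiv:2110.04724.

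[5] N. Ding, M. A. Zarrabian, and P. Sadeghi, "α-information-theoretic privacy watchdog and optimal privatization scheme," in *Proc. IEEE ISIT*, 2021, pp. 2584–2589.

[6] M. A. Zarrabian, N. Ding, and P. Sadeghi, "Asymmetric local information privacy and the watchdog mechanism," in *Proc. IEEE ITW*, 2022, arXiv:2205.14549.

[7] L. Grosse, S. Saeidian, P. Sadeghi, T. J. Oechtering, and M. Skoglund, "Quantifying privacy via information density," *arXiv preprint arXiv:2402.12967*, 2024.

[8] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, pp. 211–407, 2014.

[9] S. Saeidian, C. Pinzón, and C. Palamidessi, "Information leakage envelopes," *arXiv preprint arXiv:2605.21185*, 2026.

[10] S. Verdú, "α-mutual information," in *Proc. Inf. Theory Appl. Workshop (ITA)*, 2015, pp. 1–6.

[11] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, pp. 3797–3820, 2014.

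## Appendix

### A. Proof of Proposition 1

For part 1, the choice $Q_X=P_X$ gives

$$I_\alpha^{\mathsf S}(S;X)\le\frac1{\alpha-1}\log\mathbb E_{P_{S,X}}\big[l(S,X)^{\alpha-1}\big]\le\varepsilon,$$

and the bound persists as $\alpha\to\infty$. For part 2, take $\ell_\alpha$- and $\ell_\infty$-norms in $P_{S|X=x}\le e^\varepsilon P_S$ and average over $x$. For part 3, $I_f(S;X)$ is an average of values of $f$ on $[e^{-\varepsilon},e^\varepsilon]$. □

### B. Proof of Proposition 2

Fix $s$. Let $m$ and $m_s$ be the vectors $P_X$ and $P_{X|S=s}$ with their flagged entries set to zero. Then $\|m\|_1=p$, and the definition of $\mathcal X_\varepsilon$ gives

$$e^{-\varepsilon}m\le m_s\le e^\varepsilon m.\tag{6}$$

The mechanism (3) refills the missing mass with $R$, so

$$P_Y=m+qR,\qquad P_{Y|S=s}=m_s+(1-\|m_s\|_1)R.\tag{7}$$

By (4), we have $e^\gamma\ge e^\varepsilon+1/q$ and $e^{-\gamma}q\le1-e^\varepsilon p$. Therefore

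$$e^{-\gamma}P_Y\ \le\ e^{-\varepsilon}m+(1-e^\varepsilon p)R\ \le\ P_{Y|S=s}\ \le\ e^\varepsilon m+R\ \le\ e^\gamma P_Y.\tag{8}$$

The two inner inequalities substitute (6) into (7), and the two outer ones compare the coefficients of $m$ and of $R$. □

### C. Proof of Proposition 3

For part 1, note that $\gamma^*\le\gamma$ because $e^\gamma\ge e^\varepsilon+1/q$. The lower bound in (8) used only $\gamma\ge\varepsilon$ and $e^{-\gamma}q\le1-e^\varepsilon p$, and both hold for $\gamma^*$. For the upper bound,

$$(1-e^{-\varepsilon}p)(1-e^\varepsilon p)=1-(e^\varepsilon+e^{-\varepsilon})p+p^2\le q^2,$$

so $1-e^{-\varepsilon}p\le q^2/(1-e^\varepsilon p)\le e^{\gamma^*}q$. Then (6) and (7) give

$$P_{Y|S=s}\le e^\varepsilon m+(1-e^{-\varepsilon}p)R\le e^{\gamma^*}P_Y.$$

For part 2, put $a_0=\min\{e^\varepsilon p,1\}$ and $a_1=e^{-\varepsilon}p$, so that $a_1<p<a_0$. Let $S\in\{0,1\}$ have $P_S(0)=(p-a_1)/(a_0-a_1)$. Given $S=s$, let $X=\star$ with probability $a_s$ and $X=s$ otherwise. If $a_0=1$, omit the unused symbol $0$ from $\mathcal X$.

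Then $P_X(\star)=p$, and both lifts $a_s/p$ of $\star$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Every other symbol has lift zero for one value of $s$. Hence $\mathcal X_\varepsilon=\{\star\}$. If $R(\star)=0$ and $R(y)>0$, then (7) gives

$$\frac{P_{Y|S}(\star|1)}{P_Y(\star)}=e^{-\varepsilon},\qquad\frac{P_{Y|S}(y|0)}{P_Y(y)}=\frac{1-a_0}{q}.\tag{9}$$

If $e^\varepsilon p<1$, these ratios attain the two terms of (5), and part 1 gives equality. Otherwise the second ratio is zero, so the absolute log-lift is infinite. □

When $p<1/(1+e^\varepsilon)$, the first ratio in (9) is smaller than $(1-e^\varepsilon p)/q$. Thus [1, Eq. (33)] does not extend to unflagged outputs, as noted in Section III-B.

### D. Proof of Proposition 4

Here $m=pR$, so (7) gives $P_Y=R$. Put $p_s=\|m_s\|_1\le1$. Summing (6) gives $e^{-\varepsilon}p_s\le p\le e^\varepsilon p_s$, and hence

$$e^{-2\varepsilon}p_sR\le e^{-\varepsilon}pR\le m_s\le e^\varepsilon pR\le e^{2\varepsilon}p_sR.$$

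Adding the nonnegative vector $(1-p_s)R$ and using (7) yields $e^{-2\varepsilon}P_Y\le P_{Y|S=s}\le e^{2\varepsilon}P_Y$. □
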